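\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\qed}{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Bayesian Error Bars for Quantum Tomography without Sampling:\\ an Expansion about the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Bayesian error bars of quantum tomography can be read off from the posterior mean, and can be computed accurately without sampling. For a $D$-dimensional system with prior $(\det\rho)^a$, $a\ge2$, the exact posterior covariance lies between $\kappa^{-3}$ and $\kappa$ times the Kalman covariance evaluated at the posterior mean, where $\kappa=1+2D/a$. This holds for every measurement scheme and every data set. Evaluated at the mode, the same formula can be wrong by a factor of order $D$, even when $\kappa$ is close to 1.

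We then prove that Laplace's series, reorganised around the mean, remains accurate to high order far beyond the dimensions allowed by existing theory. For $a\ge C(D+\log(1/\epsilon))$, with $C$ an absolute constant, this gives a deterministic algorithm that finds the posterior mean, covariance and evidence to accuracy $\epsilon$ in $D^{O(\log(D/\epsilon))}$ operations per distinct outcome, again for all data. The results also cover process and detector tomography.
\end{abstract}
\maketitle

\section{Introduction}

Quantum tomography began with single optical modes \cite{vogel,smithey} and is now applied to states, processes and detectors with thousands of unknown parameters. A reconstruction of this size should come with error bars for whichever quantity is later derived from it. Bayesian inference says what to report, namely the mean and covariance matrix of the posterior \cite{bme}. These are integrals of a polynomial of enormous degree over a high-dimensional convex set, and most of their weight often lies close to its boundary.

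The usual shortcut is to invert the Hessian of the negative log-posterior. \v{R}eh\'a\v{c}ek, Mogilevtsev and Hradil \cite{rehacek} do so at the maximum likelihood (MaxLik) state. Audenaert and Scheel \cite{AS}, whose paper is our starting point, obtain a mean and a covariance from the Kalman filter equations. They regard their covariance as coming from a Hessian at the \emph{mean}, and argue from the skewness of the likelihood that this should be the better choice. They also single out integration over the physical set as the main obstacle, and treat it heuristically. Two questions remain. Does a Hessian at the mean really give the Bayesian error bars? And can the true mean and covariance be found without Monte Carlo methods?

Existing theory answers neither question in high dimension. Laplace expansions for tomography \cite{six,oh} keep the dimension fixed while the amount of data grows. General results \cite{spokoiny,KR,KK} need the number of parameters $n$, or an effective version of it, to be small compared with the large parameter $\lambda$ of the integral. The strongest of these \cite{KK} reaches up to the concentration threshold $n\approx\lambda$. In tomography $\lambda$ is set by the least well sampled direction, so it can be far below $n$ however many clicks are recorded. Suess \textit{et al} \cite{suess} proved that exactly optimal credible regions are NP-hard to find, and left approximate solutions open.

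In this paper we answer both questions affirmatively for the hedged priors $(\det\rho)^a$ \cite{hedged,induced}. We assume nothing about the measurements, their conditioning, the number of clicks or the true state. For the first question, the main new tool is a reverse Jensen inequality for the matrix inverse. For the second, we show that once the mean is held fixed, the small parameter of Laplace's series is essentially $D/a$, where $D$ is the Hilbert space dimension, rather than $n/a\approx D^2/a$. For diagonal problems it is logarithmic in the size of the problem, divided by $a$.

Three restrictions should be stated. First, our error bars are Bayesian, and we make no claim about frequentist coverage. Second, for the uniform prior on the physical set ($a=0$) we obtain only an upper bound on the covariance. Third, while the constants in the covariance theorem are small and explicit, the constant in the algorithm has not been optimised.

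Section~\ref{sec:background} fixes the setting and lists the results we quote. The theory is presented in Sec.~\ref{sec:theory}, and applied to states and detectors in Secs.~\ref{sec:state} and \ref{sec:povm}. Section~\ref{sec:discuss} compares it with other methods. The longer proofs are in the appendices.

\section{Theoretical Background}\label{sec:background}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_p=(\E|X|^p)^{1/p}$. Matrices are compared in the positive semidefinite order. The symbol $G$ denotes a standard normal vector in $\R^n$, and $W_2$ the quadratic Wasserstein distance. The letters $C,c$ denote positive absolute constants, which may change from line to line.

\subsection{The Posterior}

After all exact linear constraints have been solved, the unknown object is described by a vector $x\in\R^n$. It consists of Hermitian blocks $\rho_1(x),\ldots,\rho_B(x)$, each of size at most $D$ and affine in $x$. We assume that the physical set
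$$
\cS=\{x:\rho_b(x)>0\text{ for all }b\}
$$
is non-empty and bounded, so that $n\le BD^2$. For a state, or the Choi matrix of a process, $B=1$. For a detector the blocks are the POVM elements.

Outcome $j=1,\ldots,L$ has been observed $f_j>0$ times. Its probability is a non-zero function
\begin{equation}\label{eq:born}
p_j(x)=\sum_b\Tr[\Pi_{jb}\,\rho_b(x)],\qquad\Pi_{jb}\ge0.
\end{equation}
The settings may have been chosen adaptively and need not be informationally complete. The posterior is $\pi=e^{-V}/Z$ on $\cS$, with
$$
V=-a\sum_b\log\det\rho_b-\sum_jf_j\log p_j,\qquad a\ge2.
$$
We denote its mean by $\mu$ and its covariance by $\Sigma$, and call $Z$ the evidence. For states and integer $a$, the prior is the one obtained by tracing an ancilla of dimension $D+a$ out of a random pure state \cite{induced}.

We also need the tilted densities $\pi_\vartheta\propto e^{\langle\vartheta,x\rangle-V}$ and the Legendre transform
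$$
\Gamma(m)=\sup_\vartheta\Big\{\langle\vartheta,m\rangle-\log\int_\cS e^{\langle\vartheta,x\rangle-V(x)}\md x\Big\}.
$$
By the theory of exponential families \cite{BN}, every $m\in\cS$ is the mean of exactly one $\pi_\vartheta$. The function $\Gamma$ is smooth and convex on $\cS$, its gradient at $m$ is $\vartheta$, and its Hessian is the inverse covariance of $\pi_\vartheta$. Hence
$$
\mu=\arg\min\Gamma,\qquad\Sigma^{-1}=\nabla^2\Gamma(\mu),\qquad\log Z=-\Gamma(\mu).
$$

\subsection{The Kalman Covariance}

Collect all factors in the block-diagonal matrix $A=\rho_1\oplus\cdots\oplus\rho_B\oplus p_1\oplus\cdots\oplus p_L$. Let $\tau$ be the weighted trace that gives weight $a$ to each block $\rho_b$ and weight $f_j$ to $p_j$. Then $V=-\tau(\log A)$. A displacement $h$ at $x$ has the \emph{relative deviation}
$$
Y=A(x)^{-1/2}\,[A(x+h)-A(x)]\,A(x)^{-1/2},
$$
and the Hessian $H=\nabla^2V$ is given by $h^TH(x)h=\tau(Y^2)$. We write $H=H_0+H_1$ for its prior and data parts. We call $H(x)^{-1}$ the \emph{Kalman covariance at $x$}. It results from $H_0(x)^{-1}$ by one Kalman update per outcome, in which $p_j$ is measured with noise variance $p_j(x)^2/f_j$.

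If the change of every $\rho_b$ lies between $-t\rho_b$ and $t\rho_b$, then any function of the form (\ref{eq:born}) changes by at most a fraction $t$. Therefore
\begin{equation}\label{eq:dom}
\|Y\|=\max_{b\le B}\|Y_b\|\le\sqrt{\tau(Y^2)/a}.
\end{equation}

\subsection{Standard Inequalities}

\begin{enumerate}
\item[(T1)] \emph{Pr\'ekopa--Leindler} \cite{BL}. If non-negative functions satisfy $u((1-t)x+tx')\ge u_0(x)^{1-t}u_1(x')^t$ for all $x,x'$, then $\int u\ge(\int u_0)^{1-t}(\int u_1)^t$. In particular, marginals of log-concave functions are log-concave.
\item[(T2)] \emph{Brascamp--Lieb} \cite{BL}. Under $\pi_\vartheta$, every smooth square-integrable $F$ has $\Var F\le\E[\nabla F^TH^{-1}\nabla F]$.
\item[(T3)] \emph{Cram\'er--Rao} (see \cite{CP}). The inverse covariance of $\pi_\vartheta$ is at most $\E H$. No boundary terms arise, since for $a\ge2$ the density and its gradient vanish on $\partial\cS$ and its second derivatives are bounded.
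\item[(T4)] \emph{Borell} \cite{borell}. For $p\ge2$, the $L^p$ norm of a seminorm of a log-concave vector is at most $Cp$ times its $L^2$ norm.
\item[(T5)] \emph{Otto--Villani} \cite{OV}. If $-\log\tilde\nu$ is $\alpha$-strongly convex on $\R^n$ and $\sqrt{\nu/\tilde\nu}$ is Lipschitz, then $W_2(\nu,\tilde\nu)\le\alpha^{-1}\|\nabla\log(\nu/\tilde\nu)\|_{L^2(\nu)}$.
\item[(T6)] \emph{Maurey--Pisier} \cite{pisier}. Let $F$ be an $\R^n$-valued polynomial of a Gaussian noise $\xi$, with derivative $\partial F$, and let $\xi'$ be an independent copy of $\xi$. For convex $\Phi$, $\E\Phi(F-\E F)\le\E\Phi(\frac\pi2\,\partial F[\xi'])$. For powers of norms this extends, by finite-dimensional approximation, to finite Wiener chaos.
\end{enumerate}

\section{Reconstruction about the Posterior Mean}\label{sec:theory}

\subsection{Overview}

Our first result says that the Kalman covariance is correct when it is evaluated at the mean. Put $\kappa_d=1+2d/a$.

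\begin{theorem}\label{th:cov}
For all measurements and all data,
\begin{equation}\label{eq:sandwich}
\kappa_D^{-1}H_0(\mu)+\kappa_1^{-1}H_1(\mu)\;\le\;\Sigma^{-1}\;\le\;\kappa_D^3H_0(\mu)+\kappa_1^3H_1(\mu).
\end{equation}
In particular $\kappa_D^{-3}H(\mu)^{-1}\le\Sigma\le\kappa_DH(\mu)^{-1}$. The same bounds hold at every $m\in\cS$, with $\nabla^2\Gamma(m)$ in place of $\Sigma^{-1}$.
\end{theorem}

These are matrix inequalities, so they control the error bars of all observables at once. The factors multiplying the data part do not depend on any dimension.

Our second result is a deterministic solution of the integration problem.

\begin{theorem}\label{th:alg}
Let $0<\epsilon\le1/2$, and suppose that
$$
\sigma:=\frac{a}{D+\log(B/\epsilon)}\ge C.
$$
For all measurements and all data, a deterministic algorithm started from any $x_0\in\cS$ with $V(x_0)\le\min V+1$ returns $\hat\mu,\hat\Sigma,\hat Z$ such that
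$$
(\hat\mu-\mu)^T\Sigma^{-1}(\hat\mu-\mu)\le\epsilon^2,\qquad(1-\epsilon)\Sigma\le\hat\Sigma\le(1+\epsilon)\Sigma,\qquad|\log(\hat Z/Z)|\le\epsilon.
$$
It uses $(n+1)^{O(K)}(BD^3+L)\log(1/\epsilon)$ arithmetic operations, where $K=O\big(1+\log(n/\epsilon)/\log\sigma\big)$.
\end{theorem}

Thus every expectation value is obtained to within a fraction $\epsilon$ of its own error bar. The starting point is a rough hedged MaxLik estimate, found by ordinary convex optimisation. The algorithm minimises $\Gamma$, which it evaluates by the series of Sec.~\ref{sec:series}.

\subsection{The Covariance Matrix}\label{sec:cov}

In this subsection expectations refer to any one of the densities $\pi_\vartheta$. We denote its mean by $m$ and put
$$
R=A(m)^{-1/2}A(x)A(m)^{-1/2},\qquad\text{so that }\E R=1.
$$
Near the boundary $R$ need not be close to the identity. All we need, however, are bounds on $\E R^2$ and $\E R^{-2}$. They come from three lemmas, proved in Appendix~\ref{app:lemmas}.

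\begin{lemma}\label{lem:gamma}
Let $p$ be of the form (\ref{eq:born}), and let $\zeta$ be Gamma distributed with shape $a+1$ and mean 1. Then $\E\Phi(p/\E p)\le\E\Phi(\zeta)$ for every convex $\Phi\ge0$ on $(0,\infty)$.
\end{lemma}

\begin{lemma}[Reverse Jensen inequality]\label{lem:jensen}
For $b\le B$, $\;\E R_b^{-1}\le1+(2D-1)/a$.
\end{lemma}

\begin{lemma}\label{lem:second}
For $b\le B$, $\;\E R_b^2\le\kappa_D$ and $\E R_b^{-2}\le\kappa_D^3$. For the scalar blocks $p_j/\E p_j$ the same holds with $\kappa_1$.
\end{lemma}

\noindent\textit{Proof of Theorem \ref{th:cov}.}
Let $i$ run over all blocks of $A$. Let $w_i$ be the weight of block $i$, and let $k_i$ be $\kappa_D$ for prior blocks and $\kappa_1$ for data blocks. Let $Y$ be the relative deviation of $h$ at $m$. For Hermitian matrices $\Tr(YWYW)\le\Tr(Y^2W^2)$, so
$$
h^TH(x)h=\sum_iw_i\Tr(Y_iR_i^{-1}Y_iR_i^{-1})\le\sum_iw_i\Tr(Y_i^2R_i^{-2}).
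$$
Taking expectations and using (T3) and Lemma~\ref{lem:second} gives the second inequality in (\ref{eq:sandwich}).

For the first, let $H'=\kappa_D^{-1}H_0(m)+\kappa_1^{-1}H_1(m)$. Given $v\in\R^n$, let $X$ be the relative deviation of $H'^{-1}v$ at $m$. For every $h$,
$$
\langle v,h\rangle=\sum_i\frac{w_i}{k_i}\Tr\big[(R_i^{1/2}X_iR_i^{1/2})(R_i^{-1/2}Y_iR_i^{-1/2})\big].
$$
By Cauchy--Schwarz,
$$
v^TH(x)^{-1}v=\max_h\frac{\langle v,h\rangle^2}{h^TH(x)h}\le\sum_i\frac{w_i}{k_i^2}\Tr(X_i^2R_i^2).
$$
Now (T2) and Lemma~\ref{lem:second} give $\Var\langle v,x\rangle\le\sum_i(w_i/k_i)\Tr X_i^2=v^TH'^{-1}v$. \qed

\noindent\textbf{Remark.} Half of this argument survives for the uniform prior. Suppose the counts are integers and $H_1>0$. Since $\pi/p_j^{f_j}$ is log-concave, the proof of Lemma~\ref{lem:gamma} applies to $p_j$ with $f_j$ in place of $a$, and gives $\E p_j^2\le\frac32(\E p_j)^2$. Hence $\Sigma\le\frac32H_1(\mu)^{-1}$ when $a=0$.

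\subsection{The Laplace Series at Fixed Mean}\label{sec:series}

Fix $m\in\cS$, write $H=H(m)$, and introduce coordinates $x=m+H^{-1/2}y$. Let $Jy$ be the relative deviation of $x-m$ at $m$. The linear map $J$ is an isometry, $\tau((Jy)^2)=|y|^2$. The part of $V$ beyond first order is
$$
U(y)=\tau\big(Jy-\log(1+Jy)\big).
$$
In these coordinates the tilted posterior with mean $m$ is a centred density $\nu\propto e^{\langle\theta,y\rangle-U(y)}$. Let $\Xi$ be its covariance, and let $e^{-\gamma}=(2\pi)^{-n/2}\int e^{\langle\theta,y\rangle-U}\md y$. Then
\begin{equation}\label{eq:Gamma}
\Gamma=V+\tfrac12\log\det\frac{H}{2\pi}+\gamma,\qquad\nabla\Gamma=\nabla V+H^{1/2}\theta,\qquad(\nabla^2\Gamma)^{-1}=H^{-1/2}\,\Xi\,H^{-1/2},
\end{equation}
all evaluated at $m$. It remains to compute $\theta$, $\Xi$ and $\gamma$.

Multiply $a$ and all $f_j$ by $g^{-2}$, with $0<g\le1$. This turns $U$ into
$$
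U_g(y)=g^{-2}U(gy)=\tfrac12|y|^2+\sum_{r\ge3}\frac{(-g)^{r-2}}{r}\,\tau\big((Jy)^r\big),
$$
and the three unknowns into functions of $g$. Their formal power series are defined by
\begin{equation}\label{eq:formal}
\E[G\,\Omega]=0,\qquad\gamma=-\log\E\Omega,\qquad\Xi=\frac{\E[GG^T\Omega]}{\E\Omega},\qquad\text{where }\Omega=e^{\langle\theta,G\rangle-U_g(G)+|G|^2/2},
\end{equation}
with $\theta_0=0$. At order $g^k$ the first equation expresses $\theta_k$ in terms of earlier coefficients, so the series are unique. The coefficient of $g^k$ in $\Omega$ is a polynomial in $G$ of degree at most $3k$. All coefficients are therefore finite sums of Gaussian moments.

\begin{theorem}\label{th:series}
Let $K\ge1$ be an integer, put $\delta=\sqrt{(D+K+\log B)/a}$, and suppose that $C\delta\le1$. Let $\hat\theta,\hat\Xi,\hat\gamma$ be the sums of the terms of order less than $K$ in (\ref{eq:formal}), at $g=1$. For all data and every $m\in\cS$,
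$$
|\theta-\hat\theta|+\|\Xi-\hat\Xi\|+|\gamma-\hat\gamma|\le n\,(C\delta)^K.
$$
\end{theorem}

The proof is in Appendix~\ref{app:series}. The factor $n$ is paid once, and not once per order. The mechanism is that the skewness of many directions can add up to a large displacement of the mean. With the mean held fixed only centred fluctuations remain, and these are small in operator norm.

\subsection{The Reconstruction Procedure}

Choose $\eta=c\epsilon$ with $c$ small, and $K=\lceil4\log(n/\eta)/\log\sigma\rceil$. Starting from $m=x_0$, repeat the following steps.
\begin{enumerate}
\item Compute $H=H(m)$ and $\hat\theta,\hat\Xi,\hat\gamma$. Put $\hat v=H^{-1/2}\nabla V(m)+\hat\theta$.
\item If $|\hat v|\ge5\eta$, replace $m$ by $m-H^{-1/2}\hat v/\max(1,|\hat v|)$ and return to step 1.
\item Otherwise output $\hat\mu=m$, $\hat\Sigma=H^{-1/2}\hat\Xi H^{-1/2}$ and $\log\hat Z=-V(m)-\frac12\log\det(H/2\pi)-\hat\gamma$.
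\end{enumerate}

\noindent\textit{Proof of Theorem \ref{th:alg}.}
Since $n\le BD^2$, we have $\delta^2=O(1/\sigma)$. For large $\sigma$ the quantity $C\delta$ of Theorem~\ref{th:series} is thus at most $\sigma^{-1/4}$, and the truncation error is at most $\eta$. In particular $|\hat v-v|\le\eta$, where $v=H^{-1/2}\nabla\Gamma(m)$.

By (\ref{eq:dom}), the ball $|y|\le2$ lies in $\cS$, and on it $A(x)$ lies between $(1\pm2/\sqrt a)A(m)$. By Theorem~\ref{th:cov}, the Hessian of $\Gamma$ with respect to $y$ lies between $0.9$ and $1.1$ on this ball, for large $\sigma$. With $t=1/\max(1,|\hat v|)$, step 2 therefore lowers $\Gamma$ by at least
$$
t|\hat v|\,(|\hat v|-\eta)-0.55\,t^2|\hat v|^2\ge\tfrac14\min(1,|\hat v|^2).
$$
Let $\Delta=\Gamma(m)-\Gamma(\mu)$. If $|v|\le1.2$, convexity places $\mu$ in the ball $|y|\le|v|/0.9$, and $\Delta\le|v|^2/1.8$. When $5\eta\le|\hat v|\le1$ we have $|v|\le1.2|\hat v|$, and hence $\Delta\le|\hat v|^2$. Every execution of step 2 thus lowers $\Delta$ by at least $\frac14\min(1,\Delta)$, and also by at least $\eta^2$. The procedure stops after $O(\Delta_0+\log(1/\eta))$ rounds, where $\Delta_0$ is the initial value of $\Delta$.

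To bound $\Delta_0$, let $x_*$ be the mode. Since $\nabla V(x_*)=0$, every eigenvalue $\lambda$ of $\rho_b(x_*)^{-1}\rho_b(x)$ satisfies
$$
a(\lambda-1-\log\lambda)\le V(x)-V(x_*).
$$
For $x=x_0$ this gives $A(x_0)\ge A(x_*)/2$. Let $\lambda$ be the largest such eigenvalue for $x=\mu$. Then $A(\mu)\le2\lambda A(x_0)$, so $H(x_0)\le4\lambda^2H(\mu)$. Theorem~\ref{th:series} with $K=1$ gives $|\gamma|\le n$ everywhere. By (\ref{eq:Gamma}),
$$
\Delta_0\le1-a(\lambda-1-\log\lambda)+n\log(2\lambda)+2n.
$$
The right-hand side is largest at $\lambda=1+n/a$, so $\Delta_0=O(n\log(n+1))$.

On termination $|v|\le6\eta$. Hence $\mu$ lies in the ball $|y|\le7\eta$, and $\Delta\le20\eta^2$. With Theorem~\ref{th:cov} this gives the claims for $\hat\mu$ and $\hat Z$. The posterior is proportional to $e^{-\langle v,y\rangle}\nu$. By (T4) and $\|\Xi\|\le2$, every unit vector $u$ satisfies
$$
\E_\nu\big[\,|\langle u,y\rangle|^i\,|e^{-\langle v,y\rangle}-1|\,\big]\le C\eta,\qquad i=0,1,2.
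$$
The posterior covariance of $y$ is therefore within $C\eta$ of $\Xi$, and so of $\hat\Xi$. Since $\Xi\ge1/2$, the claim for $\hat\Sigma$ follows.

Finally, each round manipulates polynomials of degree at most $3K$ in $n$ variables. These have at most $(n+1)^{3K}$ coefficients, which are scalars or block-diagonal matrices. This gives the operation count. \qed

\section{Application 1: Reconstruction of a Quantum State}\label{sec:state}

For states, $B=1$ and $n=D^2-1$. The prior is a polynomial of degree $aD$, so $a=CD$ amounts to a bounded number of pseudocounts per parameter. For $q$ qubits measured in all Pauli bases this is $O(4^q)$ pseudocounts, whereas the rule of one per outcome used in \cite{AS} adds $6^q$. With this prior and $\epsilon=1/D$, Theorem~\ref{th:alg} needs $2^{O(q^2)}$ operations, while a quadrature grid is exponential in $4^q$. With $a=CD^{1+\beta}$, for any fixed $\beta>0$, the cost is polynomial in $D$ and $L$.

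The dependence of Theorem~\ref{th:cov} on $D/a$ cannot be removed. Without data, $\mu$ is the maximally mixed state, and a traceless observable $X$ has variance $\Tr X^2/[D(D(D+a)+1)]$ \cite{induced}. Hence
$$
\Sigma=\frac{a}{a+D+1/D}\,H(\mu)^{-1}.
$$
Agreement up to constant factors for all data therefore holds exactly when $D/a$ is bounded.

The mean cannot be replaced by the mode. Take $D\ge2$ and a two-outcome measurement with $\Pi=(1+|0\rangle\langle0|)/2$. Suppose $\Pi$ occurs in all of $f=a(D-1)$ runs, as it must if the true state is $|0\rangle$. We ask for the error bar on the fidelity $t=\langle0|\rho|0\rangle$.

Under the prior, $t$ is beta distributed with parameters $a+D$ and $(a+D)(D-1)$. Its posterior density is thus proportional to
$$
t^{a+D-1}(1-t)^{D(D-1)-1}(1-t^2)^f.
$$
The last factor is decreasing, so dropping it raises the mean. This gives $\E t\le(a+D)/D^2$. The comparison in the proof of Lemma~\ref{lem:gamma}, with shape $a+D$, then gives $\Var t\le(a+D)/D^4$.

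The mode is diagonal, with $D-1$ entries equal to $(1-t_*)/(D-1)$, where $t_*$ maximises $t^a(1-t^2)^f$. Thus $t_*^2=1/(2D-1)$. Along this family of diagonal states,
$$
V''(t_*)=\frac a{t_*^2}+\frac f{(1-t_*)^2}+\frac f{(1+t_*)^2}=\frac{a(2D-1)^2}{D-1}\le5aD.
$$
The Kalman covariance at the mode assigns $t$ a variance of at least $1/V''(t_*)$. It is therefore too large by a factor of at least
$$
\frac{D^3}{5a(a+D)}.
$$
For any fixed ratio $a/D$ this grows linearly in $D$, and the mode itself is off by at least a constant times $D$ standard deviations as $D\to\infty$. Together with Theorem~\ref{th:cov}, this gives a precise form to the preference for the mean expressed in \cite{AS}.

\section{Application 2: Diagonal POVMs and the Unrestricted Likelihood}\label{sec:povm}

The photon-counting detector studied in \cite{AS} has diagonal POVM elements. Each diagonal entry is then a block, so $D=1$ and $B$ is the number of entries. The factors in Theorem~\ref{th:cov} depend neither on $B$ nor on the very poor conditioning of coherent-state probes. For $a=20$, for example, every exact posterior standard deviation lies between $0.86$ and $1.05$ times its Kalman value at the mean. Theorem~\ref{th:alg} applies as soon as $a\ge C\log(B/\epsilon)$.

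The case $D=1$ also covers the likelihood itself, with no hedging and before positivity of the state is imposed. This is the object that the filtering phase of \cite{AS} approximates. For an informationally complete experiment, take the outcome probabilities as the blocks and $a=\min_jf_j$, and treat the remaining exponents $f_j-a$ as data. If every count is at least 2, the Hessian at the mean gives the covariance with relative error $O(1/\min_jf_j)$, in any dimension. If every count exceeds $C\log(L/\epsilon)$, Theorem~\ref{th:alg} applies as well.

\section{Discussion}\label{sec:discuss}

\subsection{Comparison to other Methods}

The closest result to Theorem~\ref{th:series} is that of Katsevich and Katsevich \cite{KK}. They expand the logarithm of a general Laplace integral about the mode, with remainders of order $n^{k+1}/\lambda^k$. In our setting $\lambda$ can be of order $a$. For states with $a=CD$ such remainders grow with $k$, while ours decrease geometrically up to order about $D$. For diagonal problems we allow dimensions exponential in $\lambda$. The price is that we use the trace form of $V$.

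Dehaene and Barthelm\'e \cite{DB} used the Brascamp--Lieb inequality to compare the variance with the curvature at the mean, for strongly log-concave densities in one dimension. The pairing of (T2) with (T3) is also familiar \cite{CP}. What Theorem~\ref{th:cov} adds is control of the averaged Hessians by the mean alone, through Lemmas~\ref{lem:jensen} and \ref{lem:second}. The theorem concerns the exact mean, and does not certify the output of the filter of \cite{AS}.

Since the posterior is log-concave, randomised algorithms integrate it in time polynomial in $n$ and $1/\epsilon$ \cite{LV}, and sampling is used in practice \cite{FR}. Our contribution is a guarantee that involves no randomness. Deterministic Gaussian formulas exist for volumes of polytopes \cite{BR} and spectrahedra \cite{DLR}. They lose a factor exponential in the number of linear constraints, or need that number to be small.

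Several ideas in the proof of Theorem~\ref{th:series} come from field theory. There $\Gamma$ is the effective action, and fixing the mean removes the reducible diagrams \cite{jackiw}. That the remaining diagrams should cost one factor of $n$ is suggested by the graph-sum bounds of Mingo and Speicher \cite{MS}. We avoid diagrams by using stochastic quantisation \cite{PW}, which Shen, Zhu and Zhu \cite{SZZ} used to bound the remainders of another perturbation series.

\subsection{Computational Resources}

Given the mean, the error bars of Theorem~\ref{th:cov} cost one pass of the Kalman filter. In Theorem~\ref{th:alg} we count operations on real numbers, including square roots and logarithms. Matrix square roots can be replaced by Cholesky factors throughout. Once $x_0$ is known, the cost depends neither on the total number of clicks nor on the conditioning of the measurements. High orders $K$ are expensive, and we do not claim that the procedure is faster than sampling at present sizes.

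\section{Conclusion}

For hedged priors with a bounded number of pseudocounts per parameter, the posterior mean determines all Bayesian error bars up to explicit constant factors, whatever the experiment and its outcome. The mode does not. Holding the mean fixed also makes Laplace's series accurate in high dimension, and this yields a deterministic quasi-polynomial solution of the Bayesian integration problem. It remains open whether polynomial time is possible for $a=O(D)$, and whether a comparable algorithm exists for $a\ll D$.

\appendix

\section{Proofs of the Moment Bounds}\label{app:lemmas}

\noindent\textit{Proof of Lemma \ref{lem:gamma}.}
If $p$ is constant this is Jensen's inequality. Otherwise, consider a direction with relative deviation $Y$. The second derivative of $V+a\log p$ in this direction is at least $\tau(Y^2)-a\|Y\|^2$, which is non-negative by (\ref{eq:dom}). So $\pi_\vartheta/p^a$ is log-concave. By (T1), the density $u(t)$ of $p/\E p$ is $t^a$ times a log-concave function.

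We finish with the classical crossing argument \cite{KN}. Let $u_0$ be the density of $\zeta$, and assume $u\ne u_0$. The ratio $u/u_0$ is log-concave, so $\{u>u_0\}$ is an interval. The two densities have the same mass and mean, so $u-u_0$ changes sign twice, and both endpoints lie in $(0,\infty)$. Let $l$ be the affine function that agrees with $\Phi$ at these endpoints. Then $(\Phi-l)(u-u_0)\le0$ everywhere, and integration gives the claim. \qed

\noindent\textit{Proof of Lemma \ref{lem:jensen}.}
The idea is to contract the distribution towards its mean in one column of $R_b$ only. This involves at most $2D-1$ of the $n$ dimensions.

Fix a unit vector $v$, and consider the Schur complement
$$
S(x)=\frac1{\langle v,R_b^{-1}v\rangle}=\min\{\langle u,R_bu\rangle:\langle v,u\rangle=1\}.
$$
It is positive and concave on $\cS$. Moreover, $\det R_b$ is $S$ times the determinant of the compression of $R_b$ to $v^\perp$. Hence $\pi_\vartheta=S^a\Psi$, with $\Psi$ bounded, log-concave and supported on $\cS$.

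The vector $r=R_bv-v$ is a linear function of $x-m$. It has mean zero, and ranges over a real space of dimension $k\le2D-1$. When $r=0$ we have $R_b^{-1}v=v$, so $S=1$. In particular we may assume $k\ge1$. Complete $r$ to a system of linear coordinates. Let $\varphi(r)$ and $\psi(r)$ be the integrals of $\pi_\vartheta$ and $\Psi$ over the other coordinates. Then $\varphi$ is the density of $r$, and
$$
\psi(r)=\varphi(r)\,\E[S^{-a}\,|\,r],\qquad\psi(0)=\varphi(0).
$$
By (T1), $\psi$ is log-concave. Two applications of Jensen's inequality give
\begin{equation}\label{eq:j1}
\log\varphi(0)\ge\E\log\psi(r)\ge\E\log\varphi(r)-a\,\E\log S.
\end{equation}
The last two expectations are finite, because $\varphi\log\varphi$ and $S^a\log S$ are bounded on bounded domains.

Let $0<t<1$ and $S_t=(1-t)S+t$. If $x,x'\in\cS$ and $r(x')=0$, then
$$
\pi_\vartheta\big((1-t)x+tx'\big)\ge S_t(x)^a\,\Psi(x)^{1-t}\,\Psi(x')^t.
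$$
Applying (T1) in the other coordinates yields
$$
\varphi\big((1-t)r\big)\ge\Big(\varphi(r)\,\E\big[S_t^{a/(1-t)}S^{-a}\,\big|\,r\big]\Big)^{1-t}\varphi(0)^t.
$$
Take logarithms and expectations, apply Jensen's inequality to the conditional expectation, and insert (\ref{eq:j1}). The result is
$$
a\,\E\log\frac{S_t}S\le\E\log\frac{\varphi((1-t)r)}{\varphi(r)}\le\log\int\varphi\big((1-t)r\big)\md r=-k\log(1-t).
$$
As $t\downarrow0$, the function $t^{-1}\log(S_t/S)$ increases to $1/S-1$, and for $t\le1/2$ it is at least $-2$. Monotone convergence gives $a(\E[1/S]-1)\le k$. \qed

\noindent\textit{Proof of Lemma \ref{lem:second}.}
For the scalar blocks, use Lemma~\ref{lem:gamma} with
$$
\E\zeta^2=\frac{a+2}{a+1}\le\kappa_1,\qquad\E\zeta^{-2}=\frac{(a+1)^2}{a(a-1)}\le\kappa_1^3.
$$

For the matrix blocks, let $W=R_b^{\pm1}$. Its derivative in a direction $h$ is $\pm W^{1/2}XW^{1/2}$, where $X$ is Hermitian and $a\Tr X^2\le h^TH(x)h$. Apply (T2) to the real and imaginary parts of an entry of $W$, in any orthonormal basis. The squared Hilbert--Schmidt norms of these two functionals of $X$ add up to $|W^{1/2}e_j|^2|W^{1/2}e_k|^2$. Thus
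\begin{equation}\label{eq:entry}
\E|W_{jk}-\E W_{jk}|^2\le\frac1a\,\E[W_{jj}W_{kk}].
\end{equation}
These moments are finite because $a\ge2$.

Suppose $\E W\le\beta$. The case $j=k$ gives $\E W_{jj}^2\le\beta^2a/(a-1)$, so the right-hand side of (\ref{eq:entry}) is at most $\beta^2/(a-1)$. Summing over $j$,
$$
(\E W^2)_{kk}\le|(\E W)e_k|^2+\frac{D\beta^2}{a-1}\le\beta^2\kappa_D.
$$
As the basis is arbitrary, $\E W^2\le\beta^2\kappa_D$. For $W=R_b$ take $\beta=1$. For $W=R_b^{-1}$ take $\beta=\kappa_D$, by Lemma~\ref{lem:jensen}. \qed

\section{Proof of Theorem \ref{th:series}}\label{app:series}

We may assume that $\delta$ is below a sufficiently small absolute constant. Until the last step we take $g=1$. We denote by $J^*$ the adjoint of $J$ for the inner product defined by $\tau$. It is a contraction, and both maps are extended complex-linearly. For $\|Jy\|<1$,
\begin{equation}\label{eq:N}
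N(y):=\nabla U(y)-y=J^*\sum_{r\ge2}(-1)^{r-1}(Jy)^r.
\end{equation}
Choose a $1/4$-net of the unit sphere in each of the $B$ prior blocks. By (\ref{eq:dom}),
\begin{equation}\label{eq:net}
\|Jy\|\le2\max_{b,v}|\langle v,(Jy)_bv\rangle|,
\end{equation}
where the maximum runs over at most $9^{2D}B$ net points.

\subsection{Removing the tails}

Let $\phi$ be the $C^2$ function that equals $t-\log(1+t)$ for $|t|\le1/8$ and is quadratic on either side. Then $|\phi''-1|\le1/3$. Define, on all of $\R^n$,
$$
\tilde U(y)=\tau(\phi(Jy)),\qquad\tilde N(y)=\nabla\tilde U(y)-y,\qquad\tilde\nu\propto e^{\langle\theta,y\rangle-\tilde U}.
$$
A Lipschitz function keeps its Lipschitz constant when applied to Hermitian matrices in the Hilbert--Schmidt norm. Hence $\tilde N$ is $\frac13$-Lipschitz, and $\tilde U$ is $\frac23$-strongly convex.

Under $\nu$, the matrix $1+Jy$ is the matrix $R$ of Sec.~\ref{sec:cov}. Lemma~\ref{lem:gamma}, Chernoff's bound and (\ref{eq:net}) show that the event $\|Jy\|>1/8$ has probability at most $2\cdot9^{2D}Be^{-ca}\le e^{-ca/2}$. Outside this event, $U$ and $\tilde U$ have equal values and gradients. On it,
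$$
|\nabla U-\nabla\tilde U|\le T|y|,\qquad|U-\tilde U|\le T|y|^2,\qquad T=2+\sum_{b\le B}\Tr R_b^{-1}.
$$
Theorem~\ref{th:cov} and (T4) give $\|y\|_8\le C\sqrt n$. If $w$ is a diagonal entry of $R_b^{-1}$, the argument for (\ref{eq:entry}) gives $\Var w^k\le k^2\E w^{2k}/a$ for $k=1,2,4$. Starting from Lemma~\ref{lem:jensen}, these three bounds give $\|w\|_8\le C$, so $\|T\|_8\le CBD$. Factors of $BD$ are absorbed by $e^{-ca}$, and $e^{-ca}\le(CK/a)^{K/2}$. H\"older's inequality and (T5) now yield
\begin{equation}\label{eq:tails}
\eta_0:=W_2(\nu,\tilde\nu)\le\sqrt n\,(C\delta)^K,\qquad\E_\nu|U-\tilde U|\le n\,(C\delta)^K.
\end{equation}

\subsection{A centred series for the diffusion}

Let $\xi$ be $\R^n$-valued white noise on the time axis, and put $(\cR F)(t)=\int_{-\infty}^te^{t'-t}F(t')\md t'$. On stationary processes, $\cR$ is a contraction in every $L^p$. The process $y_1=\sqrt2\,\cR\xi$ is standard normal at each time. By the contraction principle, the equation
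\begin{equation}\label{eq:langevin}
\tilde y=y_1+\theta-\cR\tilde N(\tilde y)
\end{equation}
has a stationary adapted solution in $L^2$. It is the Langevin diffusion with drift $\theta-\nabla\tilde U$, so its law at each time is $\tilde\nu$.

For $d\ge2$ define recursively
$$
N_d=J^*\sum_{r\ge2}(-1)^{r-1}\sum_{d_1+\cdots+d_r=d}(Jy_{d_1})\cdots(Jy_{d_r}),\qquad y_d=-\cR(N_d-\E N_d),
$$
where all $d_i\ge1$. Each $y_d$ is a real, stationary, centred polynomial of degree at most $d$ in the noise.

Put $P=2K+2$ and $s=\sqrt{n+K}/\delta$, and introduce the norm
$$
|y|_*=\max\{\|Jy\|,\;|y|/s\}.
$$
For $y=G$, the variables in (\ref{eq:net}) are centred normal with variance at most $1/a$. Hence $\frac\pi2\big\||G|_*\big\|_P\le\omega$, where $\omega=C\delta$.

For $d\le K$, let $u_d$ be $\omega$ times the $L^{P/d}$ norm of $\|\partial y_d\|$. Here $\partial y_d$ is the derivative of $y_d(0)$ with respect to the noise, an operator from $L^2(\R;\R^n)$ to $\R^n$. We have $u_1=\omega$. Given $\xi$, the vector $\partial y_d[\xi']$ is centred normal with covariance at most $\|\partial y_d\|^2$. Its moments in any norm are thus at most those of $\|\partial y_d\|G$. Because $y_d$ is centred, (T6) gives
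\begin{equation}\label{eq:pisier}
\big\||y_d|_*\big\|_{P/d}\le u_d.
\end{equation}
This is the step that requires the mean to be held fixed.

Now differentiate $N_d$ by the product rule. Estimate the differentiated factor in the Hilbert--Schmidt norm defined by $\tau$, where $J$ is an isometry, and the other factors in operator norm. H\"older's inequality with exponents $P/d_i$, together with (\ref{eq:pisier}), gives
$$
u_d\le\sum_{r\ge2}r\sum_{d_1+\cdots+d_r=d}u_{d_1}\cdots u_{d_r}.
$$
The partial sums $t_d=\sum_{i\le d}u_i(12\omega)^{-i}$ therefore obey $t_d\le\frac1{12}+\sum_{r\ge2}r\,t_{d-1}^r$. Since
$$
\frac1{12}+\sum_{r\ge2}r\,8^{-r}=\frac1{12}+\frac{15}{392}<\frac18,
$$
induction gives $t_d\le1/8$, and so $u_d\le(12\omega)^d$. The random variable $M=\max_{d\le K}|y_d|_*^{1/d}$, taken at a fixed time, consequently satisfies
\begin{equation}\label{eq:M}
\|M\|_P\le12\,\omega K^{1/P}\le C\delta.
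\end{equation}

\subsection{The remainder}

Put $y(z)=\sum_{d=1}^Kz^dy_d$, $\hat y=y(1)$ and $\hat N=\sum_{d=2}^KN_d$. For complex $|z|\le1/(9M)$ we have $|y(z)|_*\le1/8$. By (\ref{eq:N}), the function $N(y(z))$ is analytic on this disc and bounded by $s$. Its $d$-th Taylor coefficient is thus at most $s(9M)^d$, and equals $N_d$ for $2\le d\le K$.

If $M\le1/18$, then $\tilde N(\hat y)=N(\hat y)$, and this differs from $\hat N$ by at most $2s(9M)^{K+1}$. If $M>1/18$, then $|\hat y|$, $|\tilde N(\hat y)|$ and $|\hat N|$ are each at most $s(18M)^K$. In both cases $|\tilde N(\hat y)-\hat N|\le2s(18M)^{K+1}$. By (\ref{eq:M}) and $n+K\le2^Kn$,
$$
\eta_1:=\|\tilde N(\hat y)-\hat N\|_2\le\sqrt n\,(C\delta)^K.
$$

By construction $\hat y=y_1-\cR(\hat N-\E\hat N)$. Taking expectations in (\ref{eq:langevin}) gives $\theta=\E\tilde y+\E\tilde N(\tilde y)$, and $|\E\tilde y|\le\eta_0$ because $\nu$ is centred. Subtracting the equations for $\tilde y$ and $\hat y$, we find that both $\|\tilde y-\hat y\|_2$ and $|\theta-\E\hat N|$ are at most
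$$
\eta_0+\|\tilde N(\tilde y)-\hat N\|_2\le\eta_0+\eta_1+\tfrac13\|\tilde y-\hat y\|_2.
$$
Both are therefore at most $\frac32(\eta_0+\eta_1)$, and
\begin{equation}\label{eq:theta}
\Big|\theta-\sum_{d=2}^K\E N_d\Big|+W_2\big(\nu,\mathrm{law}(\hat y)\big)\le\sqrt n\,(C\delta)^K.
\end{equation}

Next let $F(y)$ be either $yy^T$ or $U(y)$, and let $\tilde F$ be $yy^T$ or $\tilde U$ respectively. On the same disc, $F(y(z))=\sum_{d\ge2}F_dz^d$ is analytic and bounded by $s^2$. The coefficients with $d\le K+1$ do not depend on $K$. Since $\|\tilde F(y)\|\le|y|^2$, the same two cases give
$$
\Big\|\tilde F(\hat y)-\sum_{d=2}^{K+1}F_d\Big\|\le2s^2\big[(18M)^{K+2}+(18M)^{2K+2}\big].
$$
By (\ref{eq:M}) the expectation of this is at most $n(C\delta)^K$. Moreover, $\|\tilde F(y)-\tilde F(y')\|\le2(|y|+|y'|)\,|y-y'|$, and $\E_\nu|y|^2\le2n$ by Theorem~\ref{th:cov}. With (\ref{eq:tails}) and (\ref{eq:theta}) we obtain
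\begin{equation}\label{eq:F}
\Big\|\E_\nu F-\sum_{d=2}^{K+1}\E F_d\Big\|\le n\,(C\delta)^K.
\end{equation}

\subsection{Identifying the coefficients}

Multiplying all exponents by $g^{-2}$ replaces $\delta$, $J$ and $J^*$ by $g\delta$, $gJ$ and $J^*/g$. It multiplies $y_d$ and $N_d$ by $g^{d-1}$, and $F_d$ by $g^{d-2}$. Hence (\ref{eq:theta}) and (\ref{eq:F}) expand $\theta(g)$, $\Xi(g)$ and $\E U_g$ in powers $g^k$ with $k<K$, with remainders at most $n(Cg\delta)^K$ for all $0<g\le1$. The constant terms are $0$, the identity matrix and $n/2$.

Substituting $y'=gy$, we can write
$$
\gamma(g)=n\log g-\min_{\theta'}\log\Big[(2\pi)^{-n/2}\int e^{\langle\theta',y'\rangle-g^{-2}U(y')}\md y'\Big].
$$
Thus $\gamma'(g)=(n-2\,\E U_g)/g$. Also $\gamma(0+)=0$, by Laplace's method and $\theta(g)=O(g)$. Integrating from $0$ gives an expansion of $\gamma(g)$ with a remainder of the same size.

Finally, fix the problem and let $g\to0$. We have $\theta(g)=O(g)$, and $U_g(y)$ is bounded below by a positive multiple of $\min(|y|^2,|y|/g)$. The classical Laplace method therefore allows termwise expansion of the integrals of $1$, $y$ and $yy^T$ against $e^{\langle\theta,y\rangle-U_g}$. So the coefficients just found satisfy (\ref{eq:formal}) at all orders below $K$, and by uniqueness they are those of the formal series. Setting $g=1$ completes the proof. \qed

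\end{document}
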